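# Minimax Rates for Sparse Tweedie Modeling of Multi-Source Claim Data with Arbitrary Exposures and Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several sources of insurance data can be modeled jointly when they share their relevant covariates. We determine how much accuracy this can buy. Suppose $K$ Tweedie regressions with $N$ policies in total depend on the same $s$ of $p$ Gaussian covariates with well-conditioned covariance, where $\log N\le s\le p\le e^N$. Exposures and dispersions are arbitrary. The signal strength is arbitrary if the intercepts are known, and bounded otherwise. When each source can be estimated to constant accuracy, the minimax squared error is $\sum_k a_k^2+\max_k b_k^2$, up to constant factors in the error and in the portfolio sizes. The radii $a_k$ and $b_k$ solve explicit scalar equations, and separate modeling costs $\sum_k b_k^2$. For bounded signals and exposures that follow a Zipf law with exponent $\nu>1$, pooling gains a factor of order $\min\{K,\log^\nu(ep/s)\}$, which passes the logarithmic ceiling of classical multi-task theory. For isotropic covariates, known dispersions and two further logarithmic conditions, we give a convex forward selection algorithm that, with high probability, admits no false variable and attains the same bound with a third radius in place of $b_k$. Below that radius, we prove that low-degree polynomial tests fail when $s\le p^{1/3}$.

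**Keywords:** Multi-source insurance data, Tweedie model, Exposure, Multi-task learning, Minimax rate, Credibility

## 1. INTRODUCTION

The policies in an insurance portfolio are far from equally informative. A fleet contract may produce thousands of claims in a year, while most personal contracts produce none. In Tweedie's compound Poisson model (Jørgensen, 1987), a policy with exposure $w$, mean $\mu$ and dispersion $\phi$ carries Fisher information $w\mu^{2-\rho}/\phi$ about $\log\mu$. This number can range over many orders of magnitude within one data set.

Fontaine et al. (2018) proposed fitting several such data sets at once, with a composite penalty that encourages a common set of covariates. They proved that their algorithm converges linearly, and their simulations showed large gains over separate fits. They did not address the statistical questions behind the proposal: how large can the gain be, and which procedure realizes it?

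For linear models with equally precise observations, the answer is known. With $K$ tasks, $n$ observations per task and $L\approx\log(ep/s)$, the benchmark error is $s(K+L)/n$ when $n\gtrsim sL$ (Lounici et al., 2011). Separate fits cost $KsL/n$, so the gain is at most of order $L$, however many tasks are pooled. For one task with $n\ll sL$, the error grows exponentially in $sL/n$ (Verzelen, 2012); see Scarlett and Cevher (2017) for related capacity conditions.

Less is known when precision is unequal. Group lasso bounds for generalized linear models (Blazère et al., 2014) rely on bounded linear predictors. Baraud and Chen (2020) give general Hellinger bounds with a logarithmic loss. Chardon et al. (2024) and Lerasle and Roche (2026) study how signal strength affects unpenalized logistic and Poisson regression. Compton and Schramm (2026) treat one dense linear regression with unknown unequal variances. None of these results determines the value of pooling.

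In this paper, we find the minimax rate of the multi-source Tweedie model with Gaussian covariates, for every profile of exposures, under conditions (C1)–(C3) below. Each source pays the error it would incur if the relevant covariates were known. The price of finding them is paid once, by the hardest source. With heavy-tailed exposures this price is much more than $L$ times the known-support error, so pooling is worth more than the classical theory suggests. Under additional conditions we also give a tractable algorithm, based on a credibility smoothing of the Tweedie loss, and a matching barrier for low-degree tests.

Section 2 introduces the model and states the minimax theorem. Section 3 presents the algorithm and the barrier. Section 4 works out two portfolios, and Section 5 concludes. The theorems are proved in the appendices.

## 2. METHODOLOGY

### 2.1. The Multi-Source Tweedie Model

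Fix a known power $\rho\in(1,2)$, and put $\gamma=2-\rho$ and $\gamma'=\rho-1$. Source $k\le K$ has $n_k$ policies with known exposures $w_i^{(k)}>0$, and $N=\sum_k n_k$. All policies are independent, with

$$y_i^{(k)}\mid \mathbf x_i^{(k)}\sim \mathrm{Tw}\big(e^{\eta_i^{(k)}},\ \phi_k/w_i^{(k)},\ \rho\big),\qquad \eta_i^{(k)}=\beta_0^{(k)}+\mathbf x_i^{(k)\top}\boldsymbol\beta^{(k)}.$$

Here $\mathrm{Tw}(\mu,\phi,\rho)$ is the compound Poisson–gamma law with mean $\mu$ and variance $\phi\mu^\rho$. Up to a constant, the negative log-likelihood of a policy is

$$\ell_i^{(k)}(\eta)=\frac{w_i^{(k)}}{\phi_k}\Big(\frac{y_i^{(k)}e^{-\gamma'\eta}}{\gamma'}+\frac{e^{\gamma\eta}}{\gamma}\Big).$$

Let $S$ be the union of the supports of the $\boldsymbol\beta^{(k)}\in\mathbb R^p$. Given $B_1,\dots,B_K\ge0$, let $\Theta$ be the set of slope arrays with $|S|\le s$ for which the standard deviation of $\mathbf x^{(k)\top}\boldsymbol\beta^{(k)}$ lies in $[B_k,B_k+1]$ for each $k$. The loss is $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2=\sum_k\|\widehat{\boldsymbol\beta}^{(k)}-\boldsymbol\beta^{(k)}\|_2^2$. For a fixed $M\ge1$, we assume the following.

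- **(C1)** $\mathbf x_i^{(k)}\sim\mathcal N(0,\Sigma_k)$, where the eigenvalues of $\Sigma_k$ lie in $[1/M,M]$.
- **(C2)** Either (i) the intercepts are known and the $B_k$ are arbitrary, or (ii) the intercepts are unknown and all $B_k\le M$.
- **(C3)** $\log N\le s\le p\le e^N$, and $N$ exceeds a constant.

All constants, including those implied by $\asymp$, depend only on $\rho$ and $M$. The values of $c$ and $C$ may change between lines.

### 2.2. Three Critical Radii

Let $L=\lceil\log(ep/s)\rceil$. With $t\sim\mathcal N(0,1)$, the information in a policy at signal strength $B_k$ is

$$\omega_i^{(k)}=w_i^{(k)}\phi_k^{-1}\exp\{\gamma(\beta_0^{(k)}+B_kt)\}.$$

Define

$$G_k(\varepsilon)=\sum_{i=1}^{n_k}E\min\{1,\varepsilon^2\omega_i^{(k)}\},\qquad H_k(\varepsilon)=\sum_{i=1}^{n_k}E\min\{L,\log(1+\varepsilon^2\omega_i^{(k)})\}.$$

For $A>0$, let $a_k(A)$, $b_k(A)$ and $\tilde b_k(A)$ be the largest numbers in $[0,1]$ such that

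$$G_k(a_k)\le As,\qquad H_k(b_k)\le AsL,\qquad G_k(\tilde b_k)\le As\log p. \tag{1}$$

The function $G_k$ counts the effective number of policies that can resolve an error of size $\varepsilon$. However large a policy is, it supplies only one equation for the coefficients. It can supply up to $L$ nats about which covariates matter, and $H_k$ records this.

Replicating every exposure $r$ times has the same effect as dividing $A$ by $r$. A constant change in $A$ is therefore a constant change in portfolio size.

### 2.3. The Minimax Rate

For $T\subset\{1,\dots,p\}$, let $\widehat{\boldsymbol\beta}(T)$ collect the maximum likelihood slopes of the $K$ sources on the covariates in $T$. A slope vector is set to zero if no maximizer exists. Following the comparison principle of Goldenshluger and Lepski (2011), put

$$\widehat T\in\arg\min_{|T|=s}\ \max_{|T'|=s}\|\widehat{\boldsymbol\beta}(T\cup T')-\widehat{\boldsymbol\beta}(T)\|,\qquad \widehat{\boldsymbol\beta}=\widehat{\boldsymbol\beta}(\widehat T). \tag{2}$$

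This estimator does not use $B_k$, $\Sigma_k$ or $\phi_k$.

**Theorem 1.** *Assume (C1)–(C3), and let*

$$R(A)=\sum_{k=1}^K a_k(A)^2+\max_{k\le K}b_k(A)^2 .$$

*There are constants $0<A_0<A_1$ with the following properties.*

*(a) For every estimator, some $\boldsymbol\beta\in\Theta$ has $P\{\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge cR(A_0)\}\ge3/4$.*

*(b) If $b_k(A_1)<1$ for all $k$, then at every $\boldsymbol\beta\in\Theta$ the estimator (2) satisfies $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le CR(A_1)$ with probability at least $1-C/N$.*

*(c) Among estimators that compute each $\widehat{\boldsymbol\beta}^{(k)}$ from source $k$ alone, (a) and (b) hold with $\sum_k b_k(A)^2$ in place of $R(A)$. The upper bound is attained by applying (2) to each source.*

The condition in (b) excludes little. If $b_k(A_0)=1$ for some $k$, then (a) shows that consistent estimation is impossible.

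## 3. ALGORITHM

The estimator (2) searches over all supports. In this section we replace the search by a sequence of smooth convex fits. We take $\Sigma_k=I$ and assume that the dispersions are known.

### 3.1. A Credibility-Smoothed Tweedie Loss

When a relevant covariate is omitted, the score can be dominated by the residuals of a few large policies. To limit their influence, we use the Moreau envelope

$$\ell_{i,\tau}^{(k)}(\eta)=\min_v\Big\{\ell_i^{(k)}(v)+\frac{(\eta-v)^2}{2\tau^2}\Big\}.$$

This profiles out a normal random effect, as in Lee and Nelder (1996). It turns a curvature $\omega$ into $\omega/(1+\tau^2\omega)$, which is proportional to the credibility factor of Bühlmann and Straub (1970).

A small $\tau$ gives accurate coefficients, while a larger one gives powerful tests for new covariates. We use both levels in every source, and let the residuals decide which fit to report.

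To choose the levels, sort each source by exposure and deal its policies alternately into a *tuning half* and a *fitting half*. Set

$$\widehat\omega_i^{(k)}=\mathbf 1\{y_i^{(k)}>0\}\max\{1,\ w_i^{(k)}(y_i^{(k)})^{\gamma}/\phi_k\},\qquad \widehat G_k(\tau)=\sum_{\text{tuning half}}\min\{1,\tau^2\widehat\omega_i^{(k)}\}.$$

Let $m_1=As$ and $m_2=As\log p$. For $l=1,2$, let $\tau_{kl}$ be the largest $\tau\le1$ with $\widehat G_k(\tau)\le m_l$. Let $F_{kl}$ be the sum of the smoothed losses at level $\tau_{kl}$ over the fitting half, viewed as a function of the coefficients.

### 3.2. Two-Level Forward Selection

**Algorithm 1.** Start from $T=\emptyset$.

1. For each $k$ and $l$, minimize $F_{kl}$ over the covariates in $T$, and over the intercept in case (ii). Any deterministic solver that reads only these covariates may be used. It may stop once $|\partial_jF_{kl}|\le\sqrt{m_l}/\tau_{kl}$ in all fitted coordinates.
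2. Let $\mathbf r_{kl}$ be the vector of derivatives of the smoothed losses at this fit. Compute
$$\sigma_{kl}^2=\|\mathbf r_{kl}\|^2+\frac{m_l}{\tau_{kl}^2},\quad z_{jkl}=\frac{\partial_jF_{kl}}{\sigma_{kl}},\quad V_{kl}=\frac{\tau_{kl}^4\sigma_{kl}^2}{m_l^2},\quad \pi_k=\min(V_{k1},V_{k2}).$$
3. Add to $T$ every $j$ such that
$$\sum_k\pi_k(z_{jk1}^2+z_{jk2}^2)>24\Big(\sum_k\pi_k+\log p\cdot\max_k\pi_k\Big). \tag{3}$$
4. If $T$ has grown, return to step 1. Otherwise output, for each source, the fit at the level that attains $\pi_k$.

**Theorem 2.** *Assume (C1)–(C3) with $\Sigma_k=I$, known dispersions and $s\ge\log^2N$. There are constants $A$ (used in the algorithm) and $A_2$ such that the following holds. Suppose $\tilde b_k(A_2)^2\le1/(\log N\log p)$ for all $k$. Then at every $\boldsymbol\beta\in\Theta$, with probability at least $1-C/N-C/p$, Algorithm 1 selects only covariates in $S$ and*

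$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le C\Big\{\sum_k a_k(A_2)^2+\max_k\tilde b_k(A_2)^2\Big\}.$$

*On this event it solves at most $2K(s+1)$ smooth convex problems, each in at most $s+1$ variables.*

### 3.3. A Low-Degree Barrier

Theorem 2 has $\tilde b_k$ where Theorem 1 has $b_k$. The next result supports this difference within the low-degree framework (see Bandeira et al., 2022).

Fix one source $k$. Choose $s-1$ indices at random from $\{2,\dots,p\}$, give them independent $\mathrm{Uniform}[1,2]$ values, and normalize to obtain a unit vector $\mathbf V$. Let $\mathbb P$ be the law of this source's data when $\boldsymbol\beta^{(k)}=B_k\mathbf e_1+\varepsilon\mathbf V$. Let $\mathbb Q$ be the law obtained from $\mathbb P$ by replacing covariates $2,\dots,p$ with independent standard normal noise.

**Theorem 3.** *Let $\Sigma_k=I$, $p\ge64$, $2\le s\le p^{1/3}$, $A_3=1/864$ and $\varepsilon\le\tilde b_k(A_3)$. Let $\psi$ be a polynomial of degree at most $A_3s\log p$ in the entries $x_{ij}^{(k)}$ with $j\ge2$. Its coefficients may be any square-integrable functions of the responses and the first covariate. Then*

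$$|E_{\mathbb P}\psi-E_{\mathbb Q}\psi|\le 2p^{-1/12}\,\mathrm{Var}_{\mathbb Q}(\psi)^{1/2}.$$

Such statistics therefore cannot separate relevant covariates of total effect $\varepsilon$ from noise. This is evidence that efficient estimators need $\tilde b_k$. It is not a hardness proof for all algorithms.

## 4. EXAMPLES

We take identical sources with $n$ policies each and $B_k\le M$. Write $\bar\omega_i=w_ie^{\gamma\beta_0}/\phi$. By Lemma 2(a) below, replacing $\omega_i$ with $\bar\omega_i$ changes $G$ and $H$ by constant factors only.

### Setting 1 – Zipf exposures

**Corollary 1.** *Assume (C1)–(C3). Let $\bar\omega_i=\Omega i^{-\nu}$ for a fixed $\nu\ge0$ with $\nu\ne1$, and allow constants to depend on $\nu$. Suppose $n\ge CsL$ and $b_k(A_1)<1$. The minimax squared errors have the following orders.*

| | Pooled | Separate | Gain |
|---|---|---|---|
| $\nu<1$ | $s(K+L)/(\Omega n^{1-\nu})$ | $sKL/(\Omega n^{1-\nu})$ | $\min(K,L)$ |
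| $\nu>1$ | $s^\nu(K+L^\nu)/\Omega$ | $s^\nu KL^\nu/\Omega$ | $\min(K,L^\nu)$ |

*If the assumptions of Theorem 2 also hold and $s\le p^{1/3}$, then Algorithm 1 attains the pooled rate.*

*Proof.* We have $(\log2)G\le H\le\sum_iE\log(1+\varepsilon^2\omega_i)$.

If $\nu>1$, put $x=(\varepsilon^2\Omega)^{1/\nu}$. Then $H\le Cx\int_0^\infty\log(1+u^{-\nu})\,du$. For $1\le x\le n$, the first $\lfloor x\rfloor$ policies give $G\ge cx$.

If $\nu<1$, put $x=\varepsilon^2\Omega n^{1-\nu}$. Then $H\le Cx$ and $G\ge c\min(n,x)$.

In both cases $G\asymp H\asymp x$ for $1\le x\le n$. Solve (1) and apply Theorems 1 and 2, noting that $L\asymp\log p$ when $s\le p^{1/3}$. ∎

### Setting 2 – A few very large policies

Let $\lceil 2\max(A_1,A_2)s\rceil$ policies have $\bar\omega_i=\Omega$, and let the others have $\bar\omega_i=1$. Suppose $p$ is large and $n\ge Cs\log p$.

As $\Omega\to\infty$, both $a_k$ and $b_k$ tend to zero, and so does the minimax error. The radius $\tilde b_k^2$ stays of order $s\log p/n$. The gap between the statistical limit and the low-degree barrier is therefore unbounded. When Theorem 2 applies, its bound on the total error of all sources tends to a quantity of order $s\log p/n$, with no factor of $K$.

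## 5. CONCLUSION

Under (C1)–(C3), we have reduced the value of pooling sparse Tweedie regressions to two scalar equations per source. Heavy-tailed exposures raise that value above the classical logarithmic limit. For Zipf exposures, a two-level credibility smoothing realizes the full gain under the conditions of Theorem 2.

The analysis uses Gaussian covariates and known $\rho$ and $s$. It does not cover unknown intercepts together with unbounded signals. We also leave open the exact risk of the composite-penalty estimators of Fontaine et al. (2018), for which Theorem 1 supplies the benchmark.

## References

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022) The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.

Baraud, Y. and Chen, J. (2020) Robust estimation of a regression function in exponential families. arXiv:2011.01657.

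Blazère, M., Loubes, J.-M. and Gamboa, F. (2014) Oracle inequalities for a group lasso procedure applied to generalized linear models in high dimension. *IEEE Trans. Inform. Theory*, **60**.

Bühlmann, H. and Straub, E. (1970) Glaubwürdigkeit für Schadensätze. *Mitt. Ver. Schweiz. Versicherungsmath.*, **70**.

Chardon, H., Lerasle, M. and Mourtada, J. (2024) Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Compton, S. and Schramm, T. (2026) Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024) Computational-statistical gaps in Gaussian single-index models. *COLT*.

Fontaine, S., Yang, Y., Qian, W., Gu, Y. and Fan, B. (2018) A unified approach to sparse Tweedie modeling of multi-source insurance claim data. Preprint.

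Goldenshluger, A. and Lepski, O. (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, **39**.

Jørgensen, B. (1987) Exponential dispersion models. *J. R. Statist. Soc. B*, **49**.

Laurent, B. and Massart, P. (2000) Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**.

Lee, Y. and Nelder, J. A. (1996) Hierarchical generalized linear models. *J. R. Statist. Soc. B*, **58**.

Lerasle, M. and Roche, A. (2026) Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011) Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, **39**.

Mendelson, S. (2015) Learning without concentration. *J. ACM*, **62**.

Scarlett, J. and Cevher, V. (2017) Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory*, **63**.

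Tropp, J. A. and Gilbert, A. C. (2007) Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory*, **53**.

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. Springer.

Verzelen, N. (2012) Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.*, **6**.

## APPENDICES

### Appendix A. Properties of a Single Policy

Consider a policy with true mean $\mu=e^\eta$. Put $\omega=w\mu^\gamma/\phi$, $Z=\omega y/\mu$ and $\xi=Z-\omega$. Then $Z$ is a sum of $\mathrm{Poisson}(\omega/\gamma)$ many gamma variables with shape $\gamma/\gamma'$ and scale $\gamma'$. Thus $EZ=\mathrm{Var}\,Z=\omega$, and

$$\log Ee^{\chi Z}=\omega\kappa(\chi),\qquad \kappa(\chi)=\{(1-\gamma'\chi)^{-\gamma/\gamma'}-1\}/\gamma\qquad(\chi<1/\gamma').$$

With $\chi(u)=(1-e^{-\gamma'u})/\gamma'$, the excess loss is

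$$f(u)=\ell(\eta+u)-\ell(\eta)=Z\frac{e^{-\gamma'u}-1}{\gamma'}+\omega\frac{e^{\gamma u}-1}{\gamma}=\omega\kappa(\chi(u))-\chi(u)Z. \tag{4}$$

Let $D=-\inf f$, and let $P_u$ be the law of $y$ at predictor $\eta+u$.

**Lemma 1.** *For every $\omega>0$:*

*(a) $Ee^{D/2}\le3$ and $E\xi^2e^{cD}\le C\omega$.*

*(b) $Ee^{-\theta f(u)/2}\le\exp\{-c\theta\omega\min(u^2,1)\}$ for $0<\theta\le1$.*

*(c) $\mathrm{KL}(P_u\|P_{u'})\le\omega(u-u')^2e^{|u|+|u-u'|}$.*

*(d) If $\omega\ge1$, then $P(Z\ge\omega/2)\ge1/8$. If $\omega<1$, then $P(1\le Z\le2)\asymp\omega$.*

*Proof.* (a) By (4), $D$ is the Cramér transform of $Z$ evaluated at $Z$. Chernoff's bound on each side gives $P(D>x)\le2e^{-x}$, and hence the first claim. For $\omega\ge1$, the second claim follows from Cauchy–Schwarz and $E\xi^4\le C\omega^2$. For $\omega<1$, use $D\le C(1+Z)$, $\xi^2\le Z^2+\omega^2$ and $E(Z^2+\omega^2)e^{Z/2}\le C\omega$.

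(b) The logarithm of the left side is convex in $\theta$ and vanishes at zero. It is therefore at most $-\theta\omega j(\chi(u))$, where $j(\chi)=\kappa(\chi)/2-\kappa(\chi/2)$. The derivative $j'$ has the sign of $\chi$, and $j''(0)=1/4$. So $j(\chi(u))\ge c\min(u^2,1)$.

(c) The divergence is the expectation of (4) at $u'-u$, with $\omega e^{\gamma u}$ in place of $\omega$. Apply Taylor's theorem.

(d) The first claim is the Paley–Zygmund inequality. For the second, consider the event of exactly one claim, and note that $P(Z>0)\le\omega/\gamma$. ∎

The upper bounds use the following coordinates. Fix a source and a set $U\supset S$. Let $B$ be the true standard deviation of the linear predictor, and put $t_i=\mathbf x_i^\top\boldsymbol\beta/B$. If $B=0$, let $t_i$ be a fixed standardized covariate in $S$, or an auxiliary normal variable with no coefficient if $S$ is empty.

After whitening the covariates in $U$, the design vector is $\mathbf x_i=(1,t_i,\mathbf x_{i\perp})$, with the first entry omitted in case (i). The variable $t_i$ does not depend on $U$, and it determines $\omega_i$. The vector $\mathbf x_{i\perp}$ is standard normal and independent of $(t_i,Z_i)$. We write errors as $\boldsymbol\delta=(\delta_0,\delta_1,\boldsymbol\delta_\perp)$. The *admissible signs* are $\sigma=+1$ in case (i) and $\sigma=\pm1$ in case (ii).

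**Lemma 2.** *(a) Let $\psi$ be nondecreasing and concave with $\psi(0)=0$, and let $\omega=\bar\omega e^{\gamma Bt}$. Increasing $B$ lowers $E\psi(\omega)$ by at most a factor of two. If $B\le M+1$, then $E\psi(\omega)\asymp\psi(\bar\omega)$. For admissible $\sigma$, we have $E[\psi(\omega);\sigma t\ge1]\ge cE\psi(\omega)$.*

*(b) For every $\boldsymbol\delta$ there are an admissible $\sigma$ and a sign $\varsigma$ such that, whenever $\sigma t\ge1$, the variable $u=\mathbf x^\top\boldsymbol\delta$ satisfies $E(u^2\mid t)\ge\|\boldsymbol\delta\|^2$ and $P(\varsigma u\ge\|\boldsymbol\delta\|\mid t)\ge0.15$.*

*Proof.* (a) By monotonicity, $\{t\ge0\}$ carries at least half of $E\psi(\omega)$, and this part increases with $B$. Likewise $\{t\ge1\}$ carries at least the fraction $P(t\ge1)$. The remaining claims follow from $\min(1,x)\psi(\bar\omega)\le\psi(x\bar\omega)\le\max(1,x)\psi(\bar\omega)$.

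(b) Choose $\sigma$ with $\sigma\delta_0\delta_1\ge0$. On $\sigma t\ge1$, the conditional mean $\delta_0+t\delta_1$ has a constant sign and modulus at least $|\delta_0|+|\delta_1|$. The conditional standard deviation is $\|\boldsymbol\delta_\perp\|$, and $P(\mathcal N(0,1)\ge1)>0.15$. ∎

### Appendix B. Upper Bounds in Theorem 1

**Lemma 3.** *There are constants $\Lambda_0\ge8$ and $A'$ with the following property. Let $|S|=s$, $\varepsilon\le1$, $\Lambda\ge\Lambda_0$ and $g_i=\min\{\Lambda,\log(1+\varepsilon^2\omega_i)\}$. Suppose $h=\sum_iEg_i\ge A's\Lambda$.*

*Then $\mathbf t=(t_i)$ lies, with probability at least $1-CN^{-3}$, in a set on which the following holds. For each fixed $U\supset S$ with $|U|\le2s$, with conditional probability at least $1-4e^{-s\Lambda}$ given $\mathbf t$, the maximum likelihood estimator on $U$ exists and has $\|\boldsymbol\delta\|\le4\varepsilon$.*

*Proof.* By Lemma 2(a) and Chernoff's bound, with probability at least $1-CN^{-3}$,

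$$\max_it_i^2\le8\log N,\qquad \sum_ig_i\le2h,\qquad \sum_{\sigma t_i\ge1}g_i\ge ch\quad\text{for admissible }\sigma.$$

Condition on such a $\mathbf t$. Let $d\in[s,2s+1]$ be the number of fitted parameters.

*Step 1: temper the most precise policies.* Put $\theta_i=\min\{1,e^\Lambda/(\varepsilon^2\omega_i)\}$ and

$$\Phi(\boldsymbol\delta)=\sum_if_i(\mathbf x_i^\top\boldsymbol\delta),\qquad \Phi_\theta(\boldsymbol\delta)=\sum_i\theta_if_i(\mathbf x_i^\top\boldsymbol\delta),\qquad D_*=\sum_{\theta_i<1}D_i.$$

Then $\Phi\ge\Phi_\theta-D_*$. At most $2h/\Lambda$ indices have $\theta_i<1$. Also $\varepsilon^2\theta_i\omega_i\le2e^\Lambda g_i$.

Each of the following three bounds fails with probability at most $e^{-s\Lambda}$:

$$\max_i\|\mathbf x_i\|^2\le Cs\Lambda,\qquad D_*\le Ch/\Lambda+2s\Lambda,\qquad \sum_i\varepsilon^2\theta_i(Z_i+\omega_i)\le Ce^\Lambda h. \tag{5}$$

The first is a chi-square bound, using $s\ge\log N$. The second follows from Lemma 1(a). The third is Chernoff's bound, since $\varepsilon^2\theta_i\le1$ and $\kappa(\chi)\le C\chi$ on $[0,1/2]$.

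*Step 2: average over a small ball.* Let $\mathbf z$ be uniform on the ball of radius $r=\varepsilon e^{-\Lambda}$ in $\mathbb R^d$. Then $E_{\mathbf z}e^{\mathbf a^\top\mathbf z}\le\exp(r^2\|\mathbf a\|^2/2d)$ for every $\mathbf a$. On (5) we have $r^2\|\mathbf x_i\|^2/d\le1$ when $\Lambda_0$ is large. Hence (4) gives

$$E_{\mathbf z}\Phi_\theta(\mathbf z)\le\sum_i\theta_i(Z_i+\omega_i)r^2\|\mathbf x_i\|^2/d\le C\Lambda e^{-\Lambda}h. \tag{6}$$

*Step 3: integrate over a shell.* Fix $\boldsymbol\delta$ with $\|\boldsymbol\delta\|\ge\varepsilon$, and take $\sigma$ from Lemma 2(b). Every normal variable $u$ satisfies $Ee^{-\lambda u^2}\le(1+2\lambda Eu^2)^{-1/2}$. For $\sigma t_i\ge1$, $u=\mathbf x_i^\top\boldsymbol\delta$ and $x=\lambda\varepsilon^2$, we therefore obtain

$$Ee^{-\lambda\min(u^2,1)}\le\min\{2(1+2x)^{-1/2},\ 1-0.15(1-e^{-x})\}\le(1+x)^{-c}.$$

Combine this with Lemma 1(b) and $\log(1+\varepsilon^2\theta_i\omega_i)\ge g_i$. The result is $Ee^{-\Phi_\theta(\boldsymbol\delta)/2}\le e^{-c_1h}$, where $c_1$ does not depend on $\Lambda_0$ or $A'$.

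Let $\mathcal J$ be the integral of $e^{-\Phi_\theta/2}$ over $\{\varepsilon\le\|\boldsymbol\delta\|\le3\varepsilon\}$, divided by the volume of the ball of radius $3\varepsilon$. By Markov's inequality, outside probability $e^{-s\Lambda}$,

$$\mathcal J\le e^{-c_1h+s\Lambda}. \tag{7}$$

*Step 4: use convexity.* Suppose $\Phi(\boldsymbol\delta')\le0$ for some $\boldsymbol\delta'$ of norm $4\varepsilon$. The points $(\boldsymbol\delta'+\mathbf z)/2$ lie in the shell, and $\Phi_\theta$ is at most $\{D_*+\Phi_\theta(\mathbf z)\}/2$ at each of them. Jensen's inequality gives

$$\mathcal J\ge(e^{-\Lambda}/6)^d\exp[-\{D_*+E_{\mathbf z}\Phi_\theta(\mathbf z)\}/4].$$

Together with (5)–(7), this yields $c_1h\le Cs\Lambda+Ch/\Lambda+C\Lambda e^{-\Lambda}h$. That is false when $\Lambda_0$ and $A'$ are large.

Hence $\Phi>0=\Phi(0)$ on the sphere of radius $4\varepsilon$. Since $\Phi$ is convex, it attains its minimum, and only inside that sphere. ∎

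*Proof of Theorem 1(b) and the upper bound in (c).* Enlarge $S$ to size $s$, and evaluate the radii at $A_1=3A'\Lambda_0$. Since $H_k\le LG_k$, we have $a_k\le b_k<1$. So equality holds in the first two conditions of (1).

Put $\varepsilon_{k0}=a_k$ and $\varepsilon_{kj}=b_k\sqrt{j/L}$ for $1\le j\le L$. By concavity,

$$\min\{j,\log(1+jx/L)\}\ge(j/L)\min\{L,\log(1+x)\}.$$

Also $\min\{1,\log(1+x)\}\ge(\log2)\min(1,x)$. Allowing for the factor of two in Lemma 2(a), Lemma 3 applies to $(\varepsilon_{k0},\Lambda_0)$ and to every $(\varepsilon_{kj},j\Lambda_0)$. There are $K(L+1)\le CN^2$ pairs in all. Their conditions on $\mathbf t$ hold simultaneously with probability at least $1-C/N$, and we condition on such values.

Fix $U=S\cup T$ with $|T|=s$. Let $J_k$ be the least $j\in\{0,\dots,L\}$ such that the fit of source $k$ on $U$ exists and has whitened error at most $4\varepsilon_{kj}$. Put $J_k=L+1$ if there is no such $j$.

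The $J_k$ are independent. Lemma 3 and $\Lambda_0\ge8$ give $P(J_k\ge j)\le e^{-3sj}$ for $1\le j\le L+1$. Since $K\le e^s$,

$$E\exp\Big(s\sum_kJ_k\Big)\le(1+2e^{-2s})^K\le3.$$

Outside probability $4e^{-2sL}$, we thus have $\sum_kJ_k\le2L$ and $\max_kJ_k\le L$. There are at most $e^{sL}$ sets $T$. So outside probability $4/N$, every such $U$ satisfies

$$\|\widehat{\boldsymbol\beta}(U)-\boldsymbol\beta\|^2\le16M\sum_k\Big(a_k^2+\frac{J_k}{L}b_k^2\Big)\le32M\,R(A_1)=:e_*^2.$$

The criterion in (2) is then at most $2e_*$ at $S$, and hence at $\widehat T$. It follows that

$$\|\widehat{\boldsymbol\beta}(\widehat T)-\boldsymbol\beta\|\le\|\widehat{\boldsymbol\beta}(\widehat T)-\widehat{\boldsymbol\beta}(\widehat T\cup S)\|+e_*\le3e_*.$$

On the same event, source $k$ has error at most $Cb_k$ for every $U$. The last argument, applied to each source alone, gives the upper bound in (c). ∎

### Appendix C. Lower Bounds in Theorem 1

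*Step 1: the prior.* Fix a source, and let $s_0=\lfloor s/3\rfloor$. Successive orthogonalization turns the covariates into three independent blocks:

- the standardized first covariate $t$;
- a standard normal vector $\mathbf g$, formed from the next $s_0$ covariates;
- the residual $\tilde{\mathbf x}$ of the others, whose covariance has eigenvalues in $[1/M,M]$.

Take the linear predictor

$$\beta_0+B_kt+u,\qquad u=\varepsilon(\mathbf g^\top\boldsymbol\Gamma+\tilde{\mathbf x}^\top\mathbf V),\qquad \boldsymbol\Gamma\sim\mathcal N(0,I/s_0).$$

Here $\mathbf V$ is uniform on a set of $s_0$-sparse unit vectors at mutual distance at least $c$. The Gilbert–Varshamov bound provides such a set with log-cardinality at least $cs\Lambda$ in two cases. We may take $\Lambda=1$ with a fixed support, or $\Lambda=L$ with varying supports.

In the original coordinates, the slope has at most $s$ nonzero entries and equals $\varepsilon\mathbf V$ on the third block. Choose $\varepsilon=\varepsilon_0a_k(A_0)$ if $\Lambda=1$, and $\varepsilon=\varepsilon_0b_k(A_0)$ if $\Lambda=L$. For a small constant $\varepsilon_0$, the standard deviation of the predictor lies in $[B_k,B_k+1]$ outside prior probability $e^{-2s}$. Moreover, $Eu^2e^{2|u|}\le C\varepsilon^2$ and $Ee^{|u|}\le C$.

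Let $\omega_i$ be the information at $u=0$, and put $g_i=\min\{\Lambda,\log(1+\varepsilon^2\omega_i)\}$. By (1), $\sum_iEg_i\le A_0s\Lambda$.

*Step 2: information in one policy.* Condition on $\mathbf t$. We claim that

$$I(u_i;y_i)\le C\log(1+\varepsilon^2\omega_i). \tag{8}$$

If $\varepsilon^2\omega_i\le1$, this follows from $I(u_i;y_i)\le E\,\mathrm{KL}(P_{u_i}\|P_0)$ and Lemma 1(c).

Otherwise, round $u_i$ to a point $[u_i]$ of a grid with mesh $\omega_i^{-1/2}\le1$. The information is at most the entropy of $[u_i]$ plus $E\,\mathrm{KL}(P_{u_i}\|P_{[u_i]})$. The grid index has second moment at most $C\varepsilon^2\omega_i$, so the entropy is at most $C\log(1+\varepsilon^2\omega_i)$. The divergence term is at most $C$ by Lemma 1(c). This proves (8).

*Step 3: information in the most precise policies.* Let $\mathcal I=\{i:g_i=\Lambda\}$, so that $E|\mathcal I|\le A_0s$. Suppose $|\mathcal I|+1\le s_0/2$, and reveal $u_{\mathcal I}$ exactly.

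Given the design $X$ and $\mathbf V$, the vector $u_{\mathcal I}/\varepsilon$ is normal with mean $\tilde X_{\mathcal I}\mathbf V$ and covariance $W/s_0$. Here $W$ is the Gram matrix of $(\mathbf g_i)_{i\in\mathcal I}$. Compare this law with its centered version and use the mean of an inverse Wishart matrix:

$$I(\mathbf V;u_{\mathcal I}\mid X)\le\frac{Ms_0}{2}E\,\mathrm{tr}\,W^{-1}=\frac{Ms_0|\mathcal I|}{2(s_0-|\mathcal I|-1)}\le M|\mathcal I|.$$

The responses are conditionally independent given the $u_i$. Data processing, the chain rule and (8) give

$$I(\mathbf V;\mathbf y\mid X)\le I(\mathbf V;u_{\mathcal I}\mid X)+\sum_{i\notin\mathcal I}I(u_i;y_i)\le C\sum_ig_i.$$

Apply Fano's inequality and average over $\mathbf t$. Any rule identifies $\mathbf V$ with probability at most

$$P(|\mathcal I|+1>s_0/2)+\frac{CA_0s\Lambda+\log2}{cs\Lambda}\le\frac1{10},$$

provided $A_0$ is small and $N$ is large. Every estimator therefore has error at least $c\varepsilon$ with probability at least $9/10$.

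*Step 4: combining sources.* Use the prior with $\Lambda=1$ independently in all sources, on one fixed support. The other sources then carry no information about source $k$. By Markov's inequality, the sources that err carry at least half of $\sum_ka_k^2$ with probability at least $4/5$.

Next, use the prior with $\Lambda=L$ only in the source with the largest $b_k$, and leave the others unperturbed. This gives the bound $c\max_kb_k^2$.

Both priors leave $\Theta$ with probability at most $Ke^{-2s}\le1/20$. The larger of the two bounds is at least half their sum, which proves (a).

For (c), use $\Lambda=L$ in every source with a common $\mathbf V$. Each separate estimator errs with probability at least $9/10$, and the same Markov argument gives $c\sum_kb_k^2$. ∎

### Appendix D. Analysis of Algorithm 1

**Lemma 4.** *Consider the fitting half of one source and a fixed $\tau$ with $\tau^2\log N\le1$. Put $q_i=\min(1,\tau^2\omega_i)$ and $m=\sum_iEq_i$. Suppose $m\ge Cs$ and $s\ge\log^2N$.*

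*With probability at least $1-CN^{-2}$, the following holds at every coefficient vector supported on $S$. Let $\boldsymbol\delta$ be its error and $\mathbf r$ the vector of derivatives of the smoothed losses. Put $\zeta=(\tau^2/m)\|\nabla F\|$, where the gradient is over $S$ and any unknown intercept. Then*

$$\|\boldsymbol\delta\|^2\le C\Big(\zeta^2+\frac{\tau^2s}{m}+\tau^4\log N\Big),\qquad \frac{\tau^4\|\mathbf r\|^2}{m^2}\le C\,\frac{\zeta^2+\tau^2}{m}. \tag{9}$$

*Proof.* Let $g$ be the Moreau envelope of $f$, and let $v(u)$ be the minimizer that defines $g(u)$. Then $v$ is increasing, and

$$g'(u)=f'(v(u))=\frac{u-v(u)}{\tau^2},\qquad g''(u)=\frac{f''(v(u))}{1+\tau^2f''(v(u))}\le\tau^{-2}.$$

*Step 1: the score at the truth.* Put $r^*=g'(0)$, so that $v(0)=-\tau^2r^*$. Since $g(0)\le0$, we have $\tau^2r^{*2}\le2D$. Let $\bar f$ be the average of $f''$ between $0$ and $v(0)$. Then $r^*=-\xi/(1+\tau^2\bar f)$, and so $|r^*|\le|\xi|$.

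Between $0$ and $v(0)$, the derivative $f'(v)=\omega e^{\gamma v}-Ze^{-\gamma'v}$ keeps its sign. Hence both $\omega e^{\gamma v}$ and $Ze^{-\gamma'v}$ lie between $\omega$ and $Z$. So does their convex combination $f''(v)$, which gives $|\bar f-\omega|\le|\xi|$.

Now $(1+\tau^2\omega)r^*=-\xi+\tau^2(\omega-\bar f)r^*$. This identity and Lemma 1(a) yield

$$|E(r_i^*\mid t_i)|\le\frac{\tau^2\omega_i}{1+\tau^2\omega_i}\le q_i,\qquad E\big(\tau^2r_i^{*2}e^{c\tau^2r_i^{*2}}\mid t_i\big)\le Cq_i. \tag{10}$$

Each probabilistic statement in the rest of this proof fails with probability at most $CN^{-2}$.

We have $\sum_iq_i\le2m$ and $\max_it_i^2\le8\log N$. Given $\mathbf t$, Chernoff's bound and (10) give $\tau^2\|\mathbf r^*\|^2\le Cm$. Bernstein's inequality and (10) bound both $|\tau\sum_ir_i^*|$ and $|\tau\sum_ir_i^*t_i|$ by

$$C\sqrt{\log N}\,\big(\sqrt{m\log N}+\log N+\tau m\big).$$

Given $(\mathbf t,\mathbf Z)$, the vector $\sum_ir_i^*\mathbf x_{i\perp}$ is $\mathcal N(0,\|\mathbf r^*\|^2I)$, so its norm is at most $C\sqrt{sm}/\tau$. Since $s\ge\log^2N$, the value $\zeta_*$ of $\zeta$ at the truth satisfies

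$$\zeta_*^2\le C(\tau^2s/m+\tau^4\log N)\le C\tau^2. \tag{11}$$

*Step 2: global curvature.* Define weights in $[0,1]$ as follows.

- If $\omega\ge1$, put $W^+=W^-=q\,\mathbf 1\{Z\ge\omega/2\}$. On this event $f''\ge c\omega$ everywhere.
- If $\omega<1$, put $W^+=q$ and $W^-=\tau^2\mathbf 1\{1\le Z\le2\}$. Here $-1\le v(0)\le Z$. So $f''(v(u))\ge c\omega$ for $u\ge0$, and $f''(v(u))\ge c$ for $u\le0$ when $1\le Z\le2$.

By Lemma 1(d), $E(W^\pm\mid t)\asymp q$. In both cases,

$$u\{g'(u)-g'(0)\}\ge c\tau^{-2}(W^+u_+^2+W^-u_-^2)\qquad\text{for all }u\in\mathbb R. \tag{12}$$

Lemma 2(a) and Chernoff's bound give $\sum_{\sigma t_i\ge1}W_i^\pm\ge cm$ for admissible $\sigma$, and $\sum_iW_i^\pm\le Cm$.

We now use the small-ball method (Mendelson, 2015). Condition on $(\mathbf t,\mathbf Z)$, and for unit $\boldsymbol\delta$ put

$$\Psi(\boldsymbol\delta)=\sum_i\big(W_i^+\mathbf 1\{\mathbf x_i^\top\boldsymbol\delta\ge1\}+W_i^-\mathbf 1\{\mathbf x_i^\top\boldsymbol\delta\le-1\}\big).$$

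Lemma 2(b) gives $E\Psi(\boldsymbol\delta)\ge cm$.

A weighted indicator process over a class of VC dimension $d$ has expected maximal deviation at most $C(d\sum_iW_i^2)^{1/2}$. This follows from symmetrization, Dudley's bound and the uniform entropy bound for VC classes (van der Vaart and Wellner, 1996). Here $d\le s+2$. The bounded differences inequality then gives $\sup|\Psi-E\Psi|\le C\sqrt{sm}$. Thus $\inf\Psi\ge cm$ when $m/s$ is large.

By (12) and homogeneity, for all $\boldsymbol\delta$,

$$Q:=\frac{\tau^2}{m}\sum_i(r_i-r_i^*)\,\mathbf x_i^\top\boldsymbol\delta\ge c\|\boldsymbol\delta\|^2.$$

*Step 3: conclusion.* Cauchy–Schwarz gives $Q\le(\zeta+\zeta_*)\|\boldsymbol\delta\|$. Hence $\|\boldsymbol\delta\|^2$ and $Q$ are both at most $C(\zeta^2+\zeta_*^2)$. Since $0\le g''\le\tau^{-2}$, we also have $\|\mathbf r-\mathbf r^*\|^2\le mQ/\tau^4$. Together with (11) and $\tau^2\|\mathbf r^*\|^2\le Cm$, these bounds prove (9). ∎

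*Proof of Theorem 2.* In this proof, $c$ and $C$ do not depend on $A$.

*Step 1: the levels.* We have $\widehat\omega=\mathbf 1\{Z>0\}\max(1,\omega^{\gamma'}Z^\gamma)$, so

$$E(\widehat\omega\mid t)\le P(Z>0\mid t)+\gamma'\omega+\gamma E(Z\mid t)\le C\omega.$$

Jensen's inequality and Lemma 1(d) then give $E\{\min(1,\tau^2\widehat\omega)\mid t\}\asymp\min(1,\tau^2\omega)$ for $\tau\le1$.

Let $G_k^\circ\ge G_k/2$ denote $G_k$ at the true signal strength. Its summands lie in $[0,1]$ and are monotone in the exposure. The contributions of the two halves therefore differ by at most one.

Take $A_2$ to be a large constant multiple of $A$. Since $\tilde b_k(A_2)<1$, there are points of $(0,1]$ at which $G_k^\circ$ equals $cm_l$ and $Cm_l$. Apply Chernoff's bound to $\widehat G_k$ at these points. With probability at least $1-C/N$, for all $k$ and $l$, the fitting half has $m\asymp m_l$ at level $\tau_{kl}$, and

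$$\tau_{k1}\le a_k(A_2),\qquad \tau_{k1}\le\tau_{k2}\le\tilde b_k(A_2).$$

Conditionally on the tuning halves, Lemma 4 now holds for all $k$ and $l$ with probability at least $1-C/N$. We may replace $m$ by $m_l$ in it, including in the definition of $\zeta$.

*Step 2: no false selection.* As in Tropp and Gilbert (2007), consider an auxiliary run that may add only indices in $S$. It has at most $s+1$ rounds and is independent of the covariates outside $S$.

Given this run, fix a round, a level $l$ and an index $j\notin S$. The variables $z_{jkl}$, $k\le K$, are independent centered normals with variance at most one. The inequality of Laurent and Massart (2000) gives

$$P\Big(\sum_k\pi_kz_{jkl}^2>2\sum_k\pi_k+3x\max_k\pi_k\Big)\le e^{-x}.$$

Take $x=4\log p$ and a union bound. Outside probability $C/p$, no $j\notin S$ ever satisfies (3). The actual run then coincides with the auxiliary one.

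*Step 3: the error at termination.* When the algorithm stops, (3) fails for every $j\in S$. It also fails for a fitted intercept, since fitted coordinates have $|z_{jkl}|\le1$. Sum over these at most $2s$ coordinates, and put $P_k=\pi_k\sum_{j,l}z_{jkl}^2$. Then

$$\sum_kP_k\le48s\Big(\sum_k\pi_k+\log p\cdot\max_k\pi_k\Big). \tag{13}$$

By definition, $\zeta_{kl}^2=V_{kl}\sum_jz_{jkl}^2$. By (9), $m_lV_{kl}\le C(\zeta_{kl}^2+\tau_{kl}^2)$. Multiplying by $\pi_k/V_{kl}\le1$ gives

$$As\,\pi_k\le C(P_k+\tau_{k1}^2),\qquad As\log p\cdot\pi_k\le C(P_k+\tau_{k2}^2). \tag{14}$$

Let $\widetilde R=\sum_k\tau_{k1}^2+\max_k\tau_{k2}^2$. Use the first bound of (14) for the sum in (13), and the second for the maximum. This gives $\sum_kP_k\le(C/A)(\sum_kP_k+\widetilde R)$. For a large constant $A$, it follows that

$$\sum_kP_k\le\widetilde R,\qquad As\sum_k\pi_k\le C\widetilde R.$$

At the level that source $k$ reports, $V_{kl}=\pi_k$. Hence $\zeta_{kl}^2\le P_k$ and $\tau_{kl}^2/m_l\le\pi_k$. The assumption on $\tilde b_k$ gives $\tau_{kl}^4\log N\le As\,\tau_{kl}^2/m_l$. By (9), the squared error of source $k$ is at most $C(P_k+As\,\pi_k)$. Summing over $k$ completes the proof. ∎

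### Appendix E. Proof of Theorem 3

We use the Hermite expansion for single-index models (Damian et al., 2024). Let $h_l$ be the orthonormal Hermite polynomials, and put $t_i=x_{i1}$ and $g_i=\mathbf V^\top\mathbf x_i$. The law of $(t_i,g_i,y_i)$ does not depend on $\mathbf V$. Define

$$\lambda_{il}=E\big[E\{h_l(g_i)\mid t_i,y_i\}^2\big].$$

Expand $\psi$ in the Hermite basis of covariates $2,\dots,p$. For unit vectors, $Eh_l(\mathbf V^\top\mathbf x)h_l(\mathbf V'^\top\mathbf x)=(\mathbf V^\top\mathbf V')^l$. Cauchy–Schwarz therefore gives

$$|E_{\mathbb P}\psi-E_{\mathbb Q}\psi|^2\le\{E\,\Pi(\mathbf V^\top\mathbf V')-1\}\,\mathrm{Var}_{\mathbb Q}(\psi). \tag{15}$$

Here $\mathbf V'$ is an independent copy of $\mathbf V$, and $\Pi(x)$ is the series $\prod_i(1+\sum_{l\ge1}\lambda_{il}x^l)$ truncated at degree $m:=A_3s\log p$.

To bound $\lambda_{il}$, condition on $t_i$. The Fisher information of $y_i$ about $g_i$ is $\varepsilon^2\omega_ie^{\gamma\varepsilon g_i}$. For bounded $\varphi$, Gaussian integration by parts and Cauchy–Schwarz give

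$$\{Eh_l(g_i)\varphi(y_i)\}^2\le\varepsilon^2\omega_i\,E\{h_{l-1}(g_i)^2e^{\gamma\varepsilon g_i}\}\,E\varphi(y_i)^2\le3^l\varepsilon^2\omega_i\,E\varphi(y_i)^2.$$

The last step uses $\varepsilon\le1$ and the hypercontractive bound $\|h_{l-1}\|_4^2\le3^{l-1}$. The left side is also at most $E\varphi(y_i)^2$. Hence $\sum_i\lambda_{il}\le3^lG_k(\varepsilon)\le3^lm$.

The coefficients of $\Pi$ are thus nonnegative and dominated by those of $\exp\{3mx/(1-3x)\}$. For $0\le x\le1/6$, this gives $\Pi(x)\le e^{6mx}$. For $1/6<x\le1$, truncation gives $\Pi(x)\le6^m\Pi(1/6)\le e^{3m}$. In both cases $\Pi(x)\le e^{18mx}$.

The supports of $\mathbf V$ and $\mathbf V'$ share $j$ indices with probability at most $(s^2/p)^j\le p^{-j/3}$. In that case $0\le\mathbf V^\top\mathbf V'\le4j/(s-1)\le8j/s$. Therefore

$$E\,\Pi(\mathbf V^\top\mathbf V')-1\le\sum_{j\ge1}p^{-j/3+144A_3j}=\sum_{j\ge1}p^{-j/6}\le2p^{-1/6}.$$

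Substituting this into (15) proves the theorem. ∎
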